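# MINTY'S THEOREM FOR VECTOR FIELDS AND KIRSZBRAUN'S THEOREM CHARACTERIZE CONSTANT CURVATURE IN HADAMARD SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Hadamard spaces in which every maximal monotone operator, with no restriction on its domain, has everywhere defined resolvents. For vector fields with values in the tangent cones, these are exactly the $\mathbb R$-trees and the closed convex subsets of Hilbert spaces and of rescaled real hyperbolic spaces. They are also exactly the Hadamard spaces in which every nonexpansive mapping from a subset into the space has a nonexpansive extension to the whole space. For operators with values in the dual space of Kakavandi and Amini, only the closed convex subsets of Hilbert spaces remain. We assume neither smoothness, local compactness, finite dimension nor extendability of geodesics. An application to a resolvent algorithm and an explicit counterexample are given.

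*2020 Mathematics Subject Classification:* 47H05, 47H09, 53C23, 54C20.

*Keywords:* Hadamard space, monotone operator, range condition, nonexpansive extension, constant curvature.

## 1. Introduction

Let $(X,d)$ be a metric space. Geodesics will have constant speed, and constant maps count as geodesics. If $x$ and $y$ are joined by a unique segment $[x,y]$, then $(1-t)x\oplus ty$ denotes its point at distance $td(x,y)$ from $x$.

**Definition 1.1.** A nonempty complete geodesic space $X$ is an *Hadamard space* if, for all $x,y,z\in X$ and $t\in[0,1]$,
$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y).\tag{1.1}$$

In such a space, the quasi-linearization of Berg and Nikolaev [1] satisfies
$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle:=\tfrac12\big(d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big)\le d(a,b)d(x,y).\tag{1.2}$$
The dual space $X^*$ of Kakavandi and Amini [12] consists of the functionals $[t\overrightarrow{ab}]:\overrightarrow{xy}\mapsto t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$, where $t\in\mathbb R$. Its linear span is denoted by $X^\diamond$ [7].

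A second notion of vector comes from angles. The tangent cone $T_xX$ is the Euclidean cone over the completed space of directions at $x$. It carries a metric $d_x$ and the product $\langle u,v\rangle=|u||v|\cos\angle(u,v)$. We write $e(x,y)$ for the unit direction of $[x,y]$ at $x$, and $\log_xy=d(x,y)e(x,y)$, with $\log_xx=0$.

**Definition 1.2.** For a real Hilbert space $H$ of any dimension, put $\mathbb M_0(H)=H$. For $\kappa<0$, let $\mathbb M_\kappa(H)$ be the real hyperbolic space of curvature $\kappa$ with tangent space $H$. An Hadamard space has *constant curvature* if it is an $\mathbb R$-tree (the case $\kappa=-\infty$) or is isometric to a closed convex subset of some $\mathbb M_\kappa(H)$. It is *flat* if one can take $\kappa=0$.

Minty's theorem [17] says that a maximal monotone operator on a Hilbert space has everywhere defined resolvents. Resolvent algorithms depend on this property, called the range condition. One example is the method of Eskandani, Lotfikar and Kim [9] for quasi-equilibrium and zero point problems; see also [5, 18].

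Whether maximality implies the range condition in Hadamard spaces was asked by Khatibzadeh and Ranjbar [13] for $X^*$, by Chaipunya and Kumam [7] for $X^\diamond$, and by Chaipunya, Kohsaka and Kumam [6] for vector fields. On Hadamard manifolds it does for vector fields with full domain [16]. Recently, Chaipunya [4] showed that on the tripod the answer is negative for $X^*$ and $X^\diamond$, and positive for vector fields. The same paper treats fields with full domain on proper spaces with flat tangent cones and convex half-spaces, and leaves the general question for vector fields open.

Minty's theorem is closely related to Kirszbraun's extension theorem [14]. Valentine [21] proved the latter for hyperbolic spaces, and Lang and Schroeder [15] proved it under synthetic curvature bounds. Converse theorems for normed spaces are due to Grünbaum [10] and Schönbeck [20].

In this paper we answer the question for every Hadamard space and in all three settings, for operators with arbitrary domain. Theorem 3.9 shows that Minty's theorem for vector fields, Kirszbraun's theorem for self-mappings, and constant curvature are equivalent. If they fail, three points already witness the failure. Theorem 3.10 shows that Minty's theorem for $X^*$ or $X^\diamond$ is equivalent to flatness.

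The main work is to recover the geometry from the extension property without any regularity. We compare weighted Fermat points of a triangle in $X$ with those of a model triangle having the same *angles*. The duality between motions and stresses used for this comes from the theory of tensegrity frameworks [19].

## 2. Preliminaries

Throughout, $X$ is an Hadamard space, and operators are identified with their graphs.

**Definition 2.1.** ([6, 7, 13]) A *vector field* $A$ assigns a possibly empty set $Ax\subset T_xX$ to each $x$. It is *monotone* if
$$\langle u,\log_xy\rangle+\langle v,\log_yx\rangle\le0,\qquad (x,u),(y,v)\in A.$$
An operator with values in $X^*$ or $X^\diamond$ is monotone if the same holds with $\overrightarrow{xy},\overrightarrow{yx}$ in place of $\log_xy,\log_yx$. Maximality refers to inclusion within the same setting.

**Definition 2.2.** For $\lambda>0$, the *resolvent* of a vector field is
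$$J^A_\lambda x=\{z:\lambda^{-1}\log_zx\in Az\}.$$
In the dual settings, $\lambda^{-1}\log_zx$ is replaced by $[\lambda^{-1}\overrightarrow{zx}]$. The *range condition* means that $J_\lambda^Ax\ne\emptyset$ for all $x\in X$ and $\lambda>0$.

In each setting, a resolvent of a monotone operator is single-valued and nonexpansive on its domain; see [13] and the proof of [6, Proposition 4.3].

**Theorem 2.3.** ([8, 17]; see [2, Chapter II]) *Let $C\neq\emptyset$ be closed and convex in a Hilbert space $H$. Every monotone subset of $C\times H$ lies in a maximal monotone operator $B$ on $H$ with $D(B)\subset C$. The point $(I+\mu B)^{-1}x$ exists for all $x\in H$ and $\mu>0$. It depends continuously on $\mu$ and tends to the projection of $x$ onto $\overline{D(B)}$ as $\mu\to0$.*

**Theorem 2.4.** ([14, 15, 21]) *If $X$ has constant curvature, then every nonexpansive mapping from a subset of $X$ into $X$ has a nonexpansive extension $X\to X$.*

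**Lemma 2.5.** ([3, Chapter II.3]) *Let $x\in X$.*

(i) *$T_xX$ is an Hadamard space. Directions at angle less than $\pi$ are joined by a geodesic arc. The cone over a geodesic arc of length at most $\pi$ is a closed convex Euclidean sector.*

(ii) *Angles do not exceed Euclidean comparison angles, so $\log_x$ is nonexpansive. In particular, the angles of a triangle have sum at most $\pi$, and $\angle_x(y,z)=\pi$ implies $x\in[y,z]$.*

(iii) *If geodesics $\sigma,\sigma'$ start at $x$ with velocities $v,v'$, then, as $\varepsilon\downarrow0$,*
$$\varepsilon^{-1}d(\sigma(\varepsilon),\sigma'(\varepsilon))\to d_x(v,v'),\qquad d^2(\sigma(\varepsilon),y)=d^2(x,y)-2\varepsilon\langle v,\log_xy\rangle+o(\varepsilon).$$

Applying (1.2) to $\overrightarrow{pp'},\overrightarrow{qq'}$, and then (ii) at $p$ and at $q$, gives
$$d^2(p',q')\ge d^2(p,q)-2\langle\log_pp',\log_pq\rangle-2\langle\log_qq',\log_qp\rangle.\tag{2.1}$$

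We say that a family $(x_\varepsilon)_{\varepsilon>0}$ has *velocity* $v\in T_xX$ if, for every $\delta>0$, some geodesic $\sigma$ from $x$ has velocity within $\delta$ of $v$ and satisfies $\limsup_{\varepsilon\downarrow0}\varepsilon^{-1}d(x_\varepsilon,\sigma(\varepsilon))<\delta$. Every $v$ occurs. Indeed, take geodesics $\sigma_n$ whose velocities tend to $v$, and put $x_\varepsilon=\sigma_{n(\varepsilon)}(\varepsilon)$ with $n(\varepsilon)\to\infty$ slowly enough.

**Lemma 2.6.** *Let $x_\varepsilon,x'_\varepsilon,y_\varepsilon$ have velocities $v,v'\in T_xX$ and $w\in T_yX$. Then:*

(i) *$\varepsilon^{-1}d(x_\varepsilon,x'_\varepsilon)\to d_x(v,v')$ and $\varepsilon^{-1}\log_xx_\varepsilon\to v$;*

(ii) *$(1-s)x_\varepsilon\oplus sx'_\varepsilon$ has velocity $(1-s)v\oplus sv'$;*

(iii) *$d^2(x_\varepsilon,y_\varepsilon)=d^2(x,y)-2\varepsilon\big(\langle v,\log_xy\rangle+\langle w,\log_yx\rangle\big)+o(\varepsilon)$.*

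*Proof.* Part (i), and part (iii) with one point fixed, follow from Lemma 2.5 by approximation. The cross term in (iii) is $-2\langle\overrightarrow{xx_\varepsilon},\overrightarrow{yy_\varepsilon}\rangle$, which is $O(\varepsilon^2)$ by (1.2). For (ii), take $z_\varepsilon$ with velocity $(1-s)v\oplus sv'$. By (i) and (1.1), its distance from $(1-s)x_\varepsilon\oplus sx'_\varepsilon$ is $o(\varepsilon)$. □

Our analysis is based on the following condition.

**(E)** *If $\gamma_1,\gamma_2,\gamma_3:[0,1]\to X$ are geodesics and all functions $s\mapsto d(\gamma_i(s),\gamma_j(s))$ are nondecreasing, then there is a nonexpansive $T:X\to X$ with $T\gamma_i(1)=\gamma_i(0)$ for $i=1,2,3$.*

**Remark 2.7.** The distance between two geodesics is convex in the parameter. Hence, if the three mutual distances at some $s\in(0,1)$ are at least those at $0$, they are nondecreasing on $[s,1]$. Condition (E) then gives a nonexpansive $T$ with $T\gamma_i(1)=\gamma_i(s)$.

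## 3. Range condition and constant curvature

From here through Proposition 3.7, we assume that $X$ satisfies (E). Call $x$ *regular* if $T_xX$ is a convex cone spanning a real inner product space $H_x$ whose inner product extends $\langle\cdot,\cdot\rangle$.

**Lemma 3.1.** *If two directions at $x$ make an angle in $(0,\pi)$, then $x$ is regular.*

*Proof.* Let $S\subset T_xX$ be any Euclidean sector of angle in $(0,\pi)$, and let $u\in T_xX$. We first show that $\langle u,\cdot\rangle$ is linear on $S$.

Take linearly independent $a,b$ in the interior of $S$. Let $V$ be the vector in the plane of $S$ with $V\cdot a=\langle u,a\rangle$ and $V\cdot b=\langle u,b\rangle$. For $\delta>0$ and small $s_0>0$, consider the geodesics in $T_xX$
$$g_1(s)=su,\quad g_2(s)=a+s(V+\delta a),\quad g_3(s)=b+s(V+\delta b),\qquad 0\le s\le s_0.$$
Their squared mutual distances are convex, with derivatives $2\delta|a|^2$, $2\delta|b|^2$, $2\delta|a-b|^2$ at $0$. So they are strictly increasing.

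For a triple in $X$ or in $T_xX$, let $W$ be the infimum over $q$ of the sum of the squared distances from $q$ to its three points. Nonexpansive self-mappings do not increase $W$. If $y_{i,\varepsilon}$ have velocities $v_i$ at $x$, then
$$\varepsilon^{-2}W(y_{1,\varepsilon},y_{2,\varepsilon},y_{3,\varepsilon})\to W(v_1,v_2,v_3).$$
This follows from Lemma 2.6(i): use test points of prescribed velocity for the upper bound, and apply $\log_x$ for the lower bound.

Choose families with velocities $g_i(0)$ and $g_i(s_0)$, and join them by geodesics. Lemma 2.6 and Remark 2.7 give $W(g(s))\le W(g(s_0))$ for $0<s<s_0$, and hence for $s=0$. Since $S$ is closed and convex, $W(g(0))$ is attained at $q=(a+b)/3$. Therefore
$$\sum_i d_x^2(g_i(0),q)\le\sum_i d_x^2(g_i(s_0),q).$$
Differentiating at $s_0=0$ and letting $\delta\to0$, we get $\langle u,q\rangle\le V\cdot(a+b-2q)=V\cdot q$. That is,
$$\langle u,a+b\rangle\le\langle u,a\rangle+\langle u,b\rangle.$$
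The reverse inequality is (1.1) in $T_xX$. By continuity, $\langle u,\cdot\rangle$ is linear on $S$.

Next, let $\xi,\xi'$ be directions at angle $\pi$. By hypothesis a sector $S$ exists, and $\langle\xi,\cdot\rangle$ is linear on it. So some direction $\zeta$ has $\angle(\xi,\zeta)\in(0,\pi)$. Along the unit speed arc $\zeta_t$ from $\xi$ to $\zeta$, linearity gives $\langle\xi',\zeta_t\rangle=-\cos t+\beta\sin t$. By the triangle inequality this lies in $[-1,-\cos t]$, so $\beta=0$. Thus a geodesic arc through $\zeta$ joins $\xi$ to $\xi'$. Each $\langle u,\cdot\rangle$ is linear on the resulting half-plane, because it is linear on all its proper subsectors.

It follows that the functions $\langle\cdot,v\rangle$, $v\in T_xX$, form a convex cone. The product extends bilinearly to its span $H_x$, and $\langle a-b,a-b\rangle=d_x^2(a,b)$ shows that the extension is positive definite. □

The next lemma lets us use all vectors of $H_x$, including those that point out of $X$.

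**Lemma 3.2.** *Let $y_1,y_2,y_3\in X$. For each $i$, suppose that either $u_i=0$, or $y_i$ is regular and $u_i\in H_{y_i}$. Assume that, for each $i\ne j$, either $u_i=u_j=0$ or*
$$\langle u_i,\log_{y_i}y_j\rangle+\langle u_j,\log_{y_j}y_i\rangle<0.$$
*Then there are families $y^\pm_{i,\varepsilon}$ with velocities $v_i^\pm$ at $y_i$ such that $v_i^+-v_i^-=u_i$ and, for small $\varepsilon$, some nonexpansive $T_\varepsilon:X\to X$ maps each $y^+_{i,\varepsilon}$ to $y^-_{i,\varepsilon}$. If $u_i=0$, then $y^\pm_{i,\varepsilon}=y_i$.*

*Proof.* Write $2u_i=v_i^+-v_i$ with $v_i,v_i^+\in T_{y_i}X$. Choose $y_{i,\varepsilon},y^+_{i,\varepsilon}$ with these velocities, both equal to $y_i$ if $u_i=0$, and let $y^-_{i,\varepsilon}$ be their midpoint. Lemma 2.6 gives $d(y^-_{i,\varepsilon},y^-_{j,\varepsilon})\ge d(y_{i,\varepsilon},y_{j,\varepsilon})$ for small $\varepsilon$. Apply Remark 2.7. □

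**Lemma 3.3.** *If $x$ is regular and $\Pi$ is a finite-dimensional subspace of $H_x$, then $\log_x^{-1}(\Pi)$ is closed and convex.*

*Proof.* Closedness is clear. Let $\log_xa,\log_xb\in\Pi$ and $m\in[a,b]$. We may assume $x\notin[a,b]$, so that $\angle_x(a,b)<\pi$. Let $n$ be the component of $\log_xm$ orthogonal to $\Pi$. For $R>0$, apply Lemma 3.2 to $x,a,b$ with the vectors $u,0,0$, where
$$u=Rn-e(x,a)-e(x,b).$$
The mapping $T_\varepsilon$ fixes $a$ and $b$, hence also $m$. So $d(x^-_\varepsilon,m)\le d(x^+_\varepsilon,m)$, which gives $\langle u,\log_xm\rangle\le0$. Letting $R\to\infty$, we get $n=0$. □

Call a triangle *nondegenerate* if its vertices are distinct and all its angles lie in $(0,\pi)$. Its vertices are then regular.

**Lemma 3.4.** *Let $a_1a_2a_3$ be nondegenerate, and let $q_1,\dots,q_n$ be regular points. Suppose that weights $w_{ik}\ge0$ and $w'_{kl}=w'_{lk}\ge0$ satisfy*
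$$\sum_iw_{ik}\log_{q_k}a_i+\sum_lw'_{kl}\log_{q_k}q_l=0,\qquad k=1,\dots,n.\tag{3.1}$$
*Then there are $c_{ij}=c_{ji}\ge0$ such that*
$$f_i:=\sum_kw_{ik}\log_{a_i}q_k=\sum_{j\ne i}c_{ij}e(a_i,a_j),\qquad i=1,2,3.\tag{3.2}$$

*Proof.* Put
$$E(a',q')=\sum_{i,k}w_{ik}d^2(a'_i,q'_k)+\sum_{k<l}w'_{kl}d^2(q'_k,q'_l).$$
By (2.1) and (3.1), for all $a'$ and $q'$,
$$E(a',q')\ge E(a,q)-2\sum_i\langle\log_{a_i}a'_i,f_i\rangle.\tag{3.3}$$
In $\bigoplus_iH_{a_i}$, let $r_{ij}$ have the entry $e(a_i,a_j)$ in place $i$, the entry $e(a_j,a_i)$ in place $j$, and $0$ in the remaining place. The three vectors $r_{ij}$ are linearly independent.

Suppose $\langle u,r_{ij}\rangle<0$ for all pairs. Lemma 3.2 gives
$$E(a^-_\varepsilon,T_\varepsilon q)\le E(a^+_\varepsilon,q)=E(a,q)-2\varepsilon\sum_i\langle v_i^+,f_i\rangle+o(\varepsilon).$$
Comparison with (3.3) yields $\langle u,f\rangle\le0$. By independence and continuity, the same holds whenever all $\langle u,r_{ij}\rangle\le0$. Farkas' lemma gives (3.2). □

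A triangle in $X$ is a *model triangle of curvature* $\kappa\le0$ if its vertices are the images of the vertices under an isometric embedding into $X$ of a solid nondegenerate triangle of $\mathbb M_\kappa(\mathbb R^2)$. Such a triangle is nondegenerate and determines $\kappa$.

The following proposition is the central step.

**Proposition 3.5.** *Every nondegenerate triangle is a model triangle.*

*Proof.* Let $a_1a_2a_3$ be nondegenerate. Its angle sum is at most $\pi$, so there is a triangle $\bar a_1\bar a_2\bar a_3$ with the same angles in a plane $\mathbb M$ of curvature $0$ or $-1$. Let $U$ be its interior. Identify the span of the two side directions at $a_i$ isometrically with $T_{\bar a_i}\mathbb M$, matching the sides.

We use elementary statics in $\mathbb M$. A finite system of tangent vectors $f$ at points $p$, called forces, is *in equilibrium* if $\sum\langle K(p),f\rangle=0$ for every Killing field $K$. The following facts are standard.

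- A force may be slid along its line of action, because $\langle K,\dot\gamma\rangle$ is constant on each geodesic $\gamma$.
- Forces at a single point are in equilibrium exactly when their sum is zero.
- Two nonzero forces in equilibrium have the same line of action and cancel after sliding. To see this, test with rotations about their base points.

In particular, any system of the form (3.2), transferred to the points $\bar a_i$, is in equilibrium.

*Step 1: Matching Fermat points.* For $\bar x\in U$, choose $t_i>0$ with $\sum t_i=1$ and $\sum t_ie(\bar x,\bar a_i)=0$. Then $\bar x$ is the unique minimizer of the strictly convex function $\sum t_id(\cdot,\bar a_i)$. Since no vertex is a minimizer,
$$t_i<|t_je(a_i,a_j)+t_ke(a_i,a_k)|,\qquad\{i,j,k\}=\{1,2,3\}.\tag{3.4}$$
Choose a minimizer $x=\Phi(\bar x)$ of the continuous, convex and coercive function $\sum t_id(\cdot,a_i)$ on $X$. By (3.4) and regularity of the vertices, $x$ is not a vertex. Put $e_i=e(x,a_i)$. The first variation formula gives
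$$\sum_it_i\langle e_i,v\rangle\le0,\qquad v\in T_xX.\tag{3.5}$$

In particular, the $e_i$ are not all equal. If all their mutual angles were $0$ or $\pi$, one of them would be opposite to both others. Then $x$ would lie on two sides of the triangle, and the angle between these sides would vanish. So $x$ is regular by Lemma 3.1.

Taking $v=\sum t_ie_i$ in (3.5) gives $\sum t_ie_i=0$. This relation determines the Gram matrix of three unit vectors. Hence there is a linear isometry
$$\iota_x:\Pi_x:=\operatorname{span}(e_1,e_2,e_3)\to T_{\bar x}\mathbb M,\qquad \iota_xe_i=e(\bar x,\bar a_i).$$

*Step 2: Directions at the vertices.* Lemma 3.4 with $n=1$ applies to $f_i=t_ie(a_i,x)$. If $c_{12}=0$, then $c_{13}=t_1$ and $c_{23}=t_2$, contradicting (3.4) for $i=3$. By symmetry, all $c_{ij}$ are positive.

Thus the transferred forces point into $U$, and the lines of the first two cross at some $\bar z\in U$. By equilibrium, the third line also passes through $\bar z$, and $\sum t_ie(\bar z,\bar a_i)=0$. Hence $\bar z=\bar x$, and under our identifications
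$$e(a_i,x)=e(\bar a_i,\bar x),\qquad i=1,2,3.\tag{3.6}$$
In particular, $\Phi$ is injective.

*Step 3: Angles at interior points.* Let $x'=\Phi(\bar x')\ne x$, and put $\eta=e(x,x')$ and $\eta'=e(x',x)$. The point $x'$ lies in every closed convex set containing the $a_i$, since otherwise projection would decrease all three distances. So Lemma 3.3 gives $\eta\in\Pi_x$, and likewise $\eta'\in\Pi_{x'}$. We can therefore choose $s_i,s'_i>0$ with
$$\eta+\sum_is_ie(x,a_i)=0,\qquad\eta'+\sum_is'_ie(x',a_i)=0.$$
By Lemma 3.4 with $n=2$ and by (3.6), the forces $s_ie(\bar a_i,\bar x)+s'_ie(\bar a_i,\bar x')$ are in equilibrium. After sliding their summands to $\bar x$ and $\bar x'$, they become the two unit forces $\iota_x\eta$ and $\iota_{x'}\eta'$. Consequently
$$(\iota_x\eta,\iota_{x'}\eta')=\pm\big(e(\bar x,\bar x'),e(\bar x',\bar x)\big).$$
Convexity of $d(a_i,\cdot)$ on $[x,x']$ gives
$$\langle e(x,a_i),\eta\rangle+\langle e(x',a_i),\eta'\rangle\ge0.$$
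The corresponding sum in $\mathbb M$ is strictly positive for a vertex off the line $\bar x\bar x'$. So the sign is $+$.

Set $\Phi(\bar a_i)=a_i$. We have shown that $\Phi$ preserves every angle with vertex in $U$ and endpoints in $U\cup\{\bar a_1,\bar a_2,\bar a_3\}$.

*Step 4: Lengths.* Put $\rho(p,q)=d(\Phi p,\Phi q)$ on $U$. Since straight angles are preserved, $\rho$ is additive along segments. We claim that
$$0<d(p,q)<d(p,q')\quad\Longrightarrow\quad\rho(p,q)\le\rho(p,q'),\tag{3.7}$$
provided the closed disc with center $p$ through $q'$ lies in $U$. Join $q$ to $q'$ by a smooth path along which the distance from $p$ has positive derivative. A sufficiently fine inscribed polygon $(q_k)$ satisfies $\angle_{q_k}(p,q_{k+1})\ge\pi/2$. The same holds for its image, so $\rho(p,q_k)\le\rho(p,q_{k+1})$ by Lemma 2.5(ii). This proves (3.7).

Now let $Q\subset U$ be compact and convex, and take two sufficiently short segments in $Q$ of lengths $0<r<r'$. They are the first and last edges of a polygonal path near $Q$ with strictly increasing edge lengths. To construct it, divide a segment connecting their endpoints into equal steps of length at most $r$, and bridge each step by two edges of nearly equal lengths in $(r,r')$. By (3.7), the $\rho$-length of the first segment is at most that of the second.

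Finally, take any two segments in $Q$, with positive lengths $L,L'$ and $\rho$-lengths $R,R'$. Divide them into $n$ and $n'$ equal parts. For large $n,n'$, the inequality $L/n<L'/n'$ implies $R/n\le R'/n'$. Hence $R/L\le R'/L'$, and equality follows by symmetry. Thus $\rho=cd$ on $U$ for a constant $c>0$.

So $\Phi|_U$ extends to a similarity of the closed triangle into $X$. By Step 3, the extension sends $\bar a_i$ to a point lying on $[a_i,\Phi\bar x]$ for every $\bar x\in U$. By (3.6), this point is $a_i$. Rescaling $\mathbb M$ by $c$ completes the proof. □

**Lemma 3.6.** *If $\theta=\angle_a(b,c)\in(0,\pi)$, then $abc$ is a model triangle.*

*Proof.* Let $\sigma,\tau$ be the unit speed geodesics from $a$ to $b,c$. Let $\Delta(s,t)$ be the triangle $a\,\sigma(s)\,\tau(t)$. By Lemma 2.5,
$$\angle_{\sigma(\varepsilon)}(a,\tau(\varepsilon))\ge\pi-\angle_{\sigma(\varepsilon)}(\sigma(2\varepsilon),\tau(\varepsilon))\ge\frac{\pi-\theta}2-o(1),$$
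and likewise at $\tau(\varepsilon)$. So $\Delta(\varepsilon,\varepsilon)$ is nondegenerate for small $\varepsilon$, and hence is a model triangle.

Fix $t$ such that some $\Delta(s,t)$ is a model triangle, and let $s_0$ be the supremum of these $s$. The triangles with $s<s_0$ are nested model triangles, so they have the same curvature. Passing to the closure shows that $\Delta(s_0,t)$ is a model triangle.

Suppose $s_0<d(a,b)$, and put $h(s)=d(\sigma(s),\tau(t))$. This function is convex, and
$$h'_-(s)=\cos\angle_{\sigma(s)}(a,\tau(t)).$$
Since $\sigma(s_0)$ is regular, $h'_+(s_0)=h'_-(s_0)<1$. Hence $h'_-(s)<1$ for $s$ slightly larger than $s_0$. The angle at the fixed vertex $\tau(t)$ stays positive by continuity. So $\Delta(s,t)$ is still nondegenerate, and Proposition 3.5 contradicts the choice of $s_0$.

We may thus increase $s$ to $d(a,b)$, and then in the same way increase $t$ to $d(a,c)$. □

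**Proposition 3.7.** *An Hadamard space satisfying* (E) *has constant curvature.*

*Proof.* Suppose first that all angles between segments are $0$ or $\pi$. For any $a,b,c$, the projection of $c$ onto $[a,b]$ then lies on both $[c,a]$ and $[c,b]$. So every triangle is a tripod, and $X$ is an $\mathbb R$-tree. Otherwise, by Lemma 3.6, $X$ contains a solid model triangle $M$.

*Step 1: Every point is regular.* Given $p$, choose an interior point $q\ne p$ of $M$. It is regular, so there is $b\in M$ with $\angle_q(p,b)\in(0,\pi)$. Then $qpb$ is a model triangle, and $p$ is regular.

*Step 2: Every non-collinear triple is a model triangle.* Here collinear means lying on one segment. By Lemma 3.6, it suffices to show that $\angle_a(b,c)=0$ and $d(a,c)\le d(a,b)$ imply $c\in[a,b]$.

Suppose that the projection $p$ of $c$ onto $[a,b]$ differs from $c$. The two assumptions exclude $p=a$ and $p=b$, respectively. The angles $\angle_p(a,c)$ and $\angle_p(b,c)$ are at least $\pi/2$, and by regularity their sum is $\pi$. So $pac$ is a model triangle, contradicting $\angle_a(b,c)=0$.

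*Step 3: The curvature does not vary.* Write $-k(a,b,c)^2$, with $k\ge0$, for the curvature of a non-collinear triple. We show that $k(a,b,c)=k(a,b,c')$ whenever both are defined. Let $y(t)$ be the geodesic from $c$ to $c'$.

Assume first that no $y(t)$ is collinear with $a,b$. Let $m$ be the midpoint of $[a,b]$ and $l=d(a,b)/2$. In curvature $-k^2$, consider a nondegenerate triangle with base $2l$ and other sides $r_1,r_2$. Let $\mu(k,r_1,r_2)$ be the length of its median to the base. It is continuous for $k\ge0$. For $k>0$ it is smooth and satisfies
$$\cosh(k\mu)\cosh(kl)=\cosh(ks)\cosh(k\delta),\qquad s=\frac{r_1+r_2}2,\quad\delta=\frac{|r_1-r_2|}2.$$
Since $\delta<l<s$, also $\delta<\mu<s$. The function $\psi(r)=r\tanh r$ is a strictly concave function of $\log\cosh r$, since the corresponding derivative $1+2r/\sinh2r$ is strictly decreasing. Logarithmic differentiation therefore gives
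$$k^2\tanh(k\mu)\,\partial_k\mu=\psi(ks)+\psi(k\delta)-\psi(k\mu)-\psi(kl)<0.$$
So the sides and the median determine $k$, and they do so smoothly near any triangle with $k>0$.

Put $k(t)=k(a,b,y(t))$ and $y=y(t)$. Then
$$d(y,m)=\mu\big(k(t),d(y,a),d(y,b)\big).\tag{3.8}$$
The three distances are differentiable in $t$, because all points are regular. Where $k(t)>0$, differentiating the median formula in the model plane gives
$$e(y,m)=\partial_{r_1}\mu\;e(y,a)+\partial_{r_2}\mu\;e(y,b).$$
This identity also holds in $H_y$, since the Gram matrices agree. Differentiating (3.8) now yields $\partial_k\mu\cdot k'(t)=0$. Thus each level set $\{k(t)=k_0\}$ with $k_0>0$ is open. It is also closed by (3.8). Hence $k(t)$ is constant.

Assume next that some $z\in[c,c']$ is collinear with $a,b$. If a point $y$ is non-collinear with two points of a segment $L$, then $y$ and $L$ span a model triangle. So $k(p,q,y)$ is the same for all distinct $p,q\in L$. Choosing $p\in\{a,b\}\setminus\{z\}$, we obtain
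$$k(a,b,c)=k(p,z,c)=k(p,z,c')=k(a,b,c').$$

*Step 4: The embedding.* Fix $o\in X$. Let $(o,b,c)$ and $(o,b',c')$ be non-collinear. One of $\log_ob',\log_oc'$, say the second, is linearly independent of $\log_ob$. Step 3 gives
$$k(o,b,c)=k(o,b,c')=k(o,b',c').$$
Let $\kappa$ be the common curvature, and let $H$ be the completion of $H_o$. By the law of cosines, $x\mapsto\exp(\log_ox)$ embeds $X$ isometrically in $\mathbb M_\kappa(H)$. The image is complete and geodesic, hence closed and convex. □

We now turn to the converse. Its hyperbolic case uses the Pogorelov transformation of infinitesimal motions [11], and its tree case extends [4, Theorem 4.6].

**Proposition 3.8.** *Let $X$ have constant curvature, and let $A\neq\emptyset$ be a monotone vector field. For each $x\in X$ and $\lambda>0$ there is $z\in X$ such that*
$$\lambda^{-1}\langle\log_zx,\log_zy\rangle+\langle u,\log_yz\rangle\le0,\qquad(y,u)\in A.\tag{3.9}$$

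*Proof.* The flat case follows from Theorem 2.3.

In the hyperbolic case, rescale to $\kappa=-1$. Use the hyperboloid model in $\mathbb R\times H$, with $x=(1,0)$. Write points and tangent vectors as
$$y=y_0(1,\eta),\quad u=y_0(\langle\tilde u,\eta\rangle,\tilde u),\qquad z=z_0(1,\zeta),\quad w=z_0(\langle\tilde w,\zeta\rangle,\tilde w).$$
For $r=d(y,z)>0$, the formula $\log_yz=\frac r{\sinh r}(z-\cosh r\;y)$ gives
$$\langle u,\log_yz\rangle+\langle w,\log_zy\rangle=-\frac{r\,y_0z_0}{\sinh r}\langle\tilde u-\tilde w,\eta-\zeta\rangle.\tag{3.10}$$
The coordinates $\eta$ of the points of $X$ form a convex, relatively closed subset $C$ of the open unit ball. By (3.10) and Theorem 2.3, the pairs $(\eta,\tilde u)$ coming from $A$ lie in a maximal monotone operator $B$ with $D(B)\subset\overline C$.

If $0\in B0$, take $z=x$. Otherwise, $\zeta_\mu=(I+\mu B)^{-1}0$ is never zero, and $\lim_{\mu\to0}|\zeta_\mu|<1$. The continuous function
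$$\mu\mapsto|\zeta_\mu|-\tanh(\lambda|\zeta_\mu|/\mu)$$
is therefore negative for small $\mu$. It is positive at $\mu=\lambda$, so it has a zero $\mu$. There $|\zeta_\mu|<1$, so $\zeta_\mu$ represents a point $z\in X$, and $d(x,z)=\lambda|\zeta_\mu|/\mu$. For $w=\lambda^{-1}\log_zx$ we have
$$\tilde w=-\frac{d(x,z)}{\lambda|\zeta_\mu|}\zeta_\mu=-\frac{\zeta_\mu}\mu\in B\zeta_\mu.$$
Now (3.10) gives (3.9).

Finally, let $X$ be a tree. Write $y\preceq y'$ if $y\in[x,y']$. Call $(y,u)\in A$ *inward* if $y\ne x$ and $u$ is a positive multiple of $e(y,x)$. For such a pair, let $p$ be the point of $[x,y]$ with
$$d(x,p)=\min\{d(x,y),\lambda|u|\}.$$
By monotonicity, the base points of inward pairs are totally ordered, and $y\prec y'$ implies $|u'|\le|u|$. So the points $p$ form a bounded chain. Let $z$ be its supremum, with $z=x$ if the chain is empty. Take $(y,u)\in A$ with $y\ne z$.

If $z\prec y$, then (3.9) reads $\langle u,e(y,x)\rangle\le d(x,z)/\lambda$. This is clear unless the pair is inward. In that case $p\preceq z\prec y$, so $\lambda|u|=d(x,p)\le d(x,z)$.

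If $z\notin[x,y]$, take inward pairs $(y',u')$ whose points $p'$ tend to $z$. Eventually $p'\notin[x,y]$. Then $u'$ points toward $y$, and $e(y,y')=e(y,z)$. Monotonicity gives
$$\langle u,e(y,z)\rangle\le-|u'|\le-d(x,p')/\lambda.$$
Passing to the limit proves (3.9). □

We can now state the main theorem.

**Theorem 3.9.** *For an Hadamard space $X$, the following are equivalent.*

(i) *Every maximal monotone vector field on $X$ satisfies the range condition.*

(ii) *Every monotone vector field with at most three elements in its graph has a monotone extension satisfying the range condition.*

(iii) *Every nonexpansive mapping from a subset of $X$ into $X$ has a nonexpansive extension $X\to X$.*

(iv) *Statement* (iii) *holds for subsets with at most three points.*

(v) *$X$ is an $\mathbb R$-tree or is isometric to a closed convex subset of $\mathbb M_\kappa(H)$ for some $\kappa\le0$ and some real Hilbert space $H$.*

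*Proof.* Proposition 3.8 and maximality give (v)⇒(i), and Zorn's lemma gives (i)⇒(ii). Theorem 2.4 gives (v)⇒(iii), and clearly (iii)⇒(iv)⇒(E). Proposition 3.7 gives (E)⇒(v).

It remains to prove (ii)⇒(E). For geodesics as in (E), put $y_i=\gamma_i(0)$. By Lemma 2.6(iii), the pairs $(y_i,\log_{y_i}\gamma_i(1))$ form a monotone vector field. If $A$ is an extension as in (ii), then $T=J_1^A$ is nonexpansive and maps $\gamma_i(1)$ to $y_i$. □

The dual settings are more restrictive. The idea of testing with a constant operator is taken from [4, Theorem 3.3].

**Theorem 3.10.** *Let $Y$ be $X^*$ or $X^\diamond$. Every maximal monotone operator $X\rightrightarrows Y$ satisfies the range condition if and only if $X$ is flat. If $X$ is not flat, then for each $\Lambda>0$ there are a maximal monotone $A:X\rightrightarrows Y$ and $m\in X$ such that $A^{-1}(0)\ne\emptyset$ and $J_\lambda^Am=\emptyset$ for all $\lambda\in(0,\Lambda]$.*

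*Proof.* If $X$ is flat, each element of $Y$ acts as a Hilbert space vector, and Theorem 2.3 applies.

For $p,y_1,y_2\in X$ and the midpoint $m$ of $[y_1,y_2]$, inequality (1.1) says that
$$D:=\tfrac12\sum_{i=1}^2\langle\overrightarrow{mp},\overrightarrow{y_im}\rangle\ge0.$$
If $D$ always vanishes, then $X$ is flat. We recall the proof of this known fact (cf. [18, Remark 2.1]). For fixed $o$, the kernel $\langle\overrightarrow{ox},\overrightarrow{oy}\rangle$ is then affine along geodesics in each variable. Given points $x_i$ and real numbers $c_i$, we may adjoin $o$ and assume $\sum c_i=0$. Combining the positive terms and the negative terms by iterated convex combinations gives
$$\sum_{i,j}c_ic_j\langle\overrightarrow{ox_i},\overrightarrow{ox_j}\rangle=s^2d^2(q,q')\ge0$$
for some $s,q,q'$. So the kernel is positive semidefinite, and it embeds $X$ isometrically in a Hilbert space.

Now let $X$ be non-flat, and choose $p,y_1,y_2$ with $D>0$. Put $L=d(m,p)$ and $u=[t\overrightarrow{mp}]$, where $0<t<4D/(\Lambda L^2)$. Number the points so that $\langle u,\overrightarrow{y_1y_2}\rangle\ge0$. Then $\{(y_1,u),(y_2,u),(y_1,0)\}$ is monotone. Let $A$ be a maximal monotone extension.

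Suppose $z\in J_\lambda^Am$, and put $r=d(z,m)$. Averaging the monotonicity inequalities, and using (1.1) and (1.2), we get
$$0\ge\tfrac12\sum_{i=1}^2\Big(\lambda^{-1}\langle\overrightarrow{zm},\overrightarrow{zy_i}\rangle+\langle u,\overrightarrow{y_iz}\rangle\Big)\ge\frac{r^2}\lambda-tLr+tD\ge tD-\frac{\lambda t^2L^2}4.$$
The last expression is positive for $\lambda\le\Lambda$, a contradiction. □

## 4. Application

Each iteration of [9, Algorithm 3.1] begins with
$$t_n=J^{A_N}_{\gamma_n^N}\circ\cdots\circ J^{A_1}_{\gamma_n^1}(z_n),\tag{4.1}$$
where the operators $A_i:X\rightrightarrows X^*$ are monotone. Theorem 3.10 has the following immediate consequence.

**Corollary 4.1.** *Step* (4.1) *is defined for all maximal monotone operators with a common zero, all positive parameters and all $z_n\in X$ if and only if $X$ is flat.*

In a non-flat space, take $C=X$, $f=0$, the single constraint map $K\equiv X$, and the operator of Theorem 3.10. The hypotheses of [9, Theorem 3.5] hold, but the algorithm cannot start from $z_0=m$ when $\gamma^1_0\le\Lambda$. So the well-definedness asserted in [9, Remark 3.2] needs an additional assumption, such as the range condition, and maximality is not enough.

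Theorem 3.9 also settles the question in the usual non-flat spaces of optimization.

**Corollary 4.2.** *Statements* (i)–(iv) *of Theorem* 3.9 *fail in:*

(a) *every Hadamard manifold whose sectional curvature is not constant;*

(b) *every Hadamard space with branching geodesics that is not an $\mathbb R$-tree;*

(c) *every non-flat Hadamard space containing a solid nondegenerate Euclidean triangle.*

*Proof.* None of these spaces is a tree. In a convex subset of $\mathbb M_\kappa(H)$, geodesics do not branch and all nondegenerate triangles have curvature $\kappa$. So (v) fails in each case. □

This covers complex hyperbolic spaces of complex dimension at least two, thick Euclidean buildings of dimension at least two, and positive definite matrices of order at least two with the affine-invariant metric.

## 5. Examples

**Example 5.1.** The metric of [9, Example 5.1] on $\mathbb R^2$ is the pullback of the Euclidean metric under the bijection $(x_1,x_2)\mapsto(x_1,x_1^2-x_2)$. That space is flat, so all three versions of Minty's theorem hold in it.

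**Example 5.2.** Let $Y$ consist of three rays glued at $o$, and let $re_i$ be the point at distance $r$ from $o$ on the $i$-th ray. Minty's theorem for vector fields holds in $Y$ and in $\mathbb R^2$. We exhibit its failure in $X=Y\times\mathbb R^2$.

Choose unit vectors $p_1,p_2,p_3\in\mathbb R^2$ with sum zero, and put
$$\gamma_i(s)=\big((1+\tfrac34s)e_i,\ (1-s)p_i\big),\qquad y_i=\gamma_i(0).$$
For $i\ne j$ we have $d^2(\gamma_i(s),\gamma_j(s))=7+\frac{21}4s^2$. Hence the three pairs $(y_i,\log_{y_i}\gamma_i(1))$ are monotone. Every monotone extension $A$ satisfies $J^A_{1/4}\gamma_i(1/4)=y_i$. If $z\in J^A_{1/4}(o,0)$, nonexpansiveness would give
$$d^2(z,y_i)\le\Big(\frac{19}{16}\Big)^2+\Big(\frac34\Big)^2=\frac{505}{256}<2,\qquad i=1,2,3.$$
But $\sum_id^2(z,y_i)\ge6$ for every $z\in X$. Therefore $J^A_{1/4}(o,0)=\emptyset$.

## References

[1] I.D. Berg and I.G. Nikolaev, *Quasilinearization and curvature of Aleksandrov spaces,* Geom. Dedicata, **133** (2008), 195–218.

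[2] H. Brézis, *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert,* North-Holland, Amsterdam, 1973.

[3] M.R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature,* Springer, Berlin, 1999.

[4] P. Chaipunya, *On an open question about the equivalence of monotone maximality and surjectivity condition in CAT(0) spaces: Negative and partially positive answers,* arXiv:2610.25080 (2026).

[5] P. Chaipunya and F. Kohsaka, *The proximal point method and its two variants for monotone vector fields in Hadamard spaces,* arXiv:2605.01354 (2026).

[6] P. Chaipunya, F. Kohsaka and P. Kumam, *Monotone vector fields and generation of nonexpansive semigroups in complete CAT(0) spaces,* arXiv:1906.05984 (2019).

[7] P. Chaipunya and P. Kumam, *On the proximal point method in Hadamard spaces,* Optimization, **66** (2017), 1647–1665.

[8] H. Debrunner and P. Flor, *Ein Erweiterungssatz für monotone Mengen,* Arch. Math., **15** (1964), 445–447.

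[9] G.Z. Eskandani, R. Lotfikar and J.K. Kim, *Iterative method for solving quasi-equilibrium problems and zero point problem in Hadamard spaces,* Nonlinear Funct. Anal. Appl., **31**(2) (2026), 637–658.

[10] B. Grünbaum, *On a theorem of Kirszbraun,* Bull. Res. Council Israel Sect. F, **7** (1958), 129–132.

[11] I. Izmestiev, *Projective background of the infinitesimal rigidity of frameworks,* Geom. Dedicata, **140** (2009), 183–203.

[12] B.A. Kakavandi and M. Amini, *Duality and subdifferential for convex functions on complete CAT(0) metric spaces,* Nonlinear Anal., **73** (2010), 3450–3455.

[13] H. Khatibzadeh and S. Ranjbar, *Monotone operators and the proximal point algorithm in complete CAT(0) metric spaces,* J. Aust. Math. Soc., **103** (2017), 70–90.

[14] M.D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen,* Fund. Math., **22** (1934), 77–108.

[15] U. Lang and V. Schroeder, *Kirszbraun's theorem and metric spaces of bounded curvature,* Geom. Funct. Anal., **7** (1997), 535–560.

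[16] C. Li, G. López and V. Martín-Márquez, *Monotone vector fields and the proximal point algorithm on Hadamard manifolds,* J. London Math. Soc., **79** (2009), 663–683.

[17] G.J. Minty, *Monotone (nonlinear) operators in Hilbert space,* Duke Math. J., **29** (1962), 341–346.

[18] N. Pischke, *Strong laws, random monotone vector fields and gradient flows on metric spaces of nonpositive curvature,* arXiv:2609.16439 (2026).

[19] B. Roth and W. Whiteley, *Tensegrity frameworks,* Trans. Amer. Math. Soc., **265** (1981), 419–446.

[20] S.O. Schönbeck, *Extension of nonlinear contractions,* Bull. Amer. Math. Soc., **72** (1966), 99–101.

[21] F.A. Valentine, *Contractions in non-Euclidean spaces,* Bull. Amer. Math. Soc., **50** (1944), 710–713.
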